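\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\title{Optimally Bounded Hessian Estimators\\ for Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the uniform norm bound of an unbiased policy Hessian estimator can be. Sun, Zhang and Yang obtained a bound of order $\Gamma^3$, where $\Gamma=1/(1-\gamma)$ is the scale of the objective. We show that the answer depends on whether the number of trajectories is fixed in advance. With exactly $n=o(\Gamma)$ trajectories and scores bounded by $G_1$, the least bound is $(4e^{-2}+o(1))G_1^2\Gamma^3/n$, even on three states. With four trajectories \emph{on average}, it is $\Theta(\Gamma\min\{S,\Gamma\}^2)$ on $S$ states. The estimator behind the second result keeps only the last action taken at each state. It needs no critic, importance sampling or mixing assumption. If trajectories can be restarted from visited states, three suffice, and $S$ is replaced by the maximum number $D$ of distinct states on a trajectory. As a consequence, an $\epsilon$-second-order stationary point of the normalized objective can be found with $\tilde{\mathcal O}(S^3\epsilon^{-3})$ trajectories, or $\tilde{\mathcal O}(D^3\epsilon^{-3})$ with restarts, independently of the discount factor.
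\end{abstract}

\section{Introduction}
Second-order methods for policy optimization estimate the Hessian of the expected return for two purposes: to detect saddle points, and to carry a gradient estimate from one policy to the next \cite{shen,maniyar,sun}. Their high-probability guarantees depend on a \emph{uniform bound}, a number that the norm of the estimate never exceeds. For the classical estimator, this bound grows with the length at which trajectories are truncated.

Sun, Zhang and Yang \cite{sun} traced this growth to terms of mean zero. They deleted those terms and built the variance-reduced cubic-regularized policy Newton method (VR-CR-PN) on the result. Their bound is free of the truncation length, but it has order $\Gamma^3$ for an objective of order $\Gamma=1/(1-\gamma)$. The horizon thus survives in the discount factor, and it costs VR-CR-PN a factor $\Gamma^3$ at fixed relative accuracy.

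How far can one go by changing zero-mean terms? In other words, \emph{what is the least uniform bound of an unbiased Hessian estimator, and can it be made proportional to the size of the objective, whatever the discount factor?}

Our contributions are the following.
\begin{itemize}
\item \textbf{The optimum for a fixed batch.} A one-line change to the estimator of \cite{sun} lowers its leading term from $2G_1^2\Gamma^3$ to $4e^{-2}G_1^2\Gamma^3/n$ for $n$ trajectories. The constant is sharp even on three states. Hence no fixed batch size removes the discount factor.
\item \textbf{A last-visit estimator.} A random batch of mean at most four does remove it. We construct an exactly unbiased estimator with bound $\mathcal O(\Gamma S^2)$ on $S$ states, which is optimal for $S\le\Gamma$. With restarts, only the distinct states actually visited count.
\item \textbf{Sample complexity free of the discount factor.} With this estimator, VR-CR-PN needs $\tilde{\mathcal O}(S^3\epsilon^{-3})$ trajectories at relative accuracy $\epsilon$. The bound involves neither $\gamma$ nor the number of actions, and the parameter dimension enters only logarithmically.
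\end{itemize}

\section{Related Work}
\paragraph{Derivative Estimators}
Likelihood-ratio estimators add one score for every time step. Their size is controlled by discounting or by a decaying trace \cite{baxter}, or by returns to one recurrent state \cite{glynn,marbach}. Unbiased estimators for stationary means have moment bounds that depend on ergodicity constants \cite{wangrhee}. Yuan et al.\ \cite{yuan} bound the true Hessian by $\mathcal O(\Gamma^2)$, a factor $\Gamma$ below the uniform bound of \cite{sun}. We know of no smaller uniform bound for an unbiased on-policy Hessian estimator, and of no earlier lower bound. Table~\ref{tab} gives the comparison.

\paragraph{Sources of the Techniques}
The law of the tree of last exits is classical. It underlies the probabilistic proof of the Markov chain tree theorem \cite{anantharam} and the generation of random spanning trees \cite{aldous,broder}. It is also known that the sensitivity of a finite chain to relative perturbations is bounded in terms of its number of states \cite{ocinneide,owen}. What we add is a way to turn the tree law into bounded, exactly unbiased derivative estimates from a constant expected number of trajectories.

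Keeping one visit per state recalls the replacing traces used for value estimation \cite{singh}. Waiting for a repeated observation is inverse sampling \cite{haldane}, and restarts are used in the vine procedure of \cite{schulman}. Our fixed-batch estimator adapts the hedging argument behind pathwise martingale inequalities \cite{beiglbock}.

\paragraph{Sample Complexity Analysis}
Hessian-aided variance reduction gives the rate $\epsilon^{-3}$ \cite{shen,arjevani,sun}, which is optimal in several oracle models \cite{arjevani,paczolay,chen}. The policy gradient bounds of this type that we know of grow polynomially in $\Gamma$, even after the objective is normalized; see \cite{barakat} for an explicit accounting. Horizon-free guarantees exist for tabular reinforcement learning \cite{li,zhang}. They depend on the number of actions and optimize over all policies, so they do not give stationarity within a prescribed parametric class.

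\begin{table}[t]
\centering
\caption{Uniform bounds of unbiased Hessian estimators, up to constants and divided by the scale $\Gamma$ of the objective. $H$: truncation length; $S$: number of states; $D$: distinct states per trajectory.}
\label{tab}
\begin{tabular}{llll}
\toprule
Estimator & Trajectories & Bound$/\Gamma$ & Proved optimal when\\
\midrule
Maniyar et al.\ \cite{maniyar} & exactly $n$ & $\Gamma H$ & \\
Sun et al.\ \cite{sun} & exactly $n$ & $\Gamma^2$ & \\
Theorem~\ref{thm:fixed} & exactly $n$ & $\Gamma+\Gamma^2/n$ & $n\le\Gamma$ or $S^2\ge\Gamma$\\
Theorem~\ref{thm:last}, waiting & at most $4$ on average & $S^2$ & $S\le\Gamma$\\
Theorem~\ref{thm:last}, restart & exactly $3$ & $D^2$ & $D^2\le\Gamma$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We use the Euclidean norm and the operator norms it induces. We write $\Sym(A)=(A+A^\top)/2$, and $\bar U=U-\EE U$ for a random variable $U$.

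\section{Policy Gradient Framework}
Consider a Markov decision process (MDP) $(\sS,\sA,p,r,\gamma,\rho)$ with $S=|\sS|$ states, an arbitrary action space, transition kernel $p$, cost $r$, discount $\gamma\in(0,1)$ and initial law $\rho$. The policy $\pi_\theta(\cdot|s)$, $\theta\in\RR^d$, is a positive density with respect to a fixed measure. With $r_k=r(s_k,a_k)$, we minimize
\[
J(\theta)=\EE\sum_{k\ge0}\gamma^kr_k .
\]
The same sum over $k<H$ is denoted $J_H$. We adopt the regularity conditions of \cite{sun}, with the costs rescaled.

\begin{assumption}[Bounded costs]\label{as:r}
$|r(s,a)|\le1$ for all $(s,a)$.
\end{assumption}
\begin{assumption}[Smooth log-policy]\label{as:pi}
The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^3$, and there are positive constants with $\norm{\nabla^j\log\pi_\theta(a|s)}\le G_j$ for $j=1,2,3$ and all $\theta,s,a$.
\end{assumption}

Both assumptions hold throughout. Write $\psi(s,a)=\nabla\log\pi_\theta(a|s)$ for the score, and put
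\[
X_k=\sum_{j=0}^k\log\pi_\theta(a_j|s_j),\qquad A_k=\nabla^2X_k+\nabla X_k\nabla X_k^\top,
\]
with $X_{-1}=0$. Differentiating the likelihood of the first $k+1$ actions gives $\nabla^2\EE r_k=\EE[r_kA_k]$. The estimator of \cite{sun}, which we call $\hat H_0$, averages $\sum_{k<H}\gamma^kr_kA_k$ over $n$ trajectories. It satisfies $\norm{\hat H_0}\le G_2\Gamma^2+2G_1^2\Gamma^3$.

\begin{definition}
An estimator knows $\sS$, $\gamma$ and the policy. It observes trajectories of $\pi_\theta$ and may use independent randomness. It is \emph{unbiased} if its mean is $\nabla^2J(\theta)$ in every MDP on $(\sS,\sA)$ with discount $\gamma$. It has \emph{uniform bound} $B$ if its norm is almost surely at most $B$ in every such MDP.
\end{definition}

We compare three ways of sampling. A \emph{fixed batch} consists of $n$ trajectories from $\rho$. Under \emph{waiting}, trajectories from $\rho$ are drawn one by one until the estimator stops. This requires no more access to the environment than a fixed batch. Under \emph{restart}, a trajectory may also begin at a state visited earlier.

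\section{Formulation of the Estimators}
\subsection{A Fixed-Batch Estimator}
The terms deleted in \cite{sun} multiply an earlier cost by a later score. It turns out that the best fixed-batch estimator puts terms of this kind back, with different coefficients. Whenever an action makes large future terms more likely, we shrink the sum accumulated so far. The shrinking factor has conditional mean one.

Let $K=G_1^2+G_2$ and
\begin{equation}\label{eq:Bn}
B_n=K\Gamma^2+\frac{4G_1^2\Gamma^3}{e^2n}.
\end{equation}
Along each trajectory, set $\xi_{-1}=0$ and $\xi_k=\xi_{k-1}+2\langle\nabla X_{k-1},\psi(s_k,a_k)\rangle$. Define
\[
b_{i,k}(x)=B_n-\frac1n\Big[(n-i)K\Gamma^2+\sum_{j\ge k}\gamma^j\big(x+(j+1)K\big)\Big].
\]
This is the part of $B_n$ that remains after reserving room for the expected size of all future terms. Start from $C=0$. For trajectories $i=1,\dots,n$ and steps $0\le k<H$, update
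\begin{equation}\label{eq:update}
C\leftarrow\frac{b_{i,k}(\xi_k)}{b_{i,k}(\xi_{k-1})}\,C+\frac{\gamma^k}{n}r_kA_k .
\end{equation}
Let $\hat H_{\rm fix}$ be the final value. Replacing the ratio by $1$ would give $\hat H_0$.

\begin{theorem}\label{thm:fixed}
For every $n\ge1$ and $H\le\infty$, and on any state space,
\[
\EE\hat H_{\rm fix}=\nabla^2J_H(\theta),\qquad\norm{\hat H_{\rm fix}}\le B_n .
\]
Moreover, $\EE\norm{(\hat H_{\rm fix}-\hat H_0)h}^2\le G_1^4\Gamma^4/n$ for every unit vector $h$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

The first term of \eqref{eq:Bn} is exactly the bound of \cite{yuan} on the true Hessian.

\subsection{A Last-Visit Estimator}
An \emph{episode} is a trajectory that we stop after each action with probability $1-\gamma$. Its expected length is $\Gamma$. If its last state and action are $(s,a)$, its cost is $\Gamma r(s,a)$. An episode from $\rho$ has expected cost $J(\theta)$, so there is no truncation bias.

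Take episodes $\tau_1,\tau_2,\dots$, let $V_i$ be the set of states visited by $\tau_i$, and let $R$ be the cost of $\tau_1$. For a state $s$, find the \emph{first} of $\tau_i,\tau_{i+1},\dots$ that visits $s$, and let $a$ be the \emph{last} action it takes there. Set
\[
z_i(s)=\nabla\log\pi_\theta(a|s),\qquad y_i(s)=\nabla^2\log\pi_\theta(a|s).
\]
Both are zero if $s$ is unreachable. Given states $u$ and $v$, let $\sigma$ be the first index $i\ge2$ with $u\in V_i$, and put
\[
\delta_u=z_1(u)-z_2(u),\qquad e_{u,v}=z_1(v)+z_2(v)-2z_{\sigma+1}(v).
\]
The definitions give two cancellations:
\begin{equation}\label{eq:cancel}
\delta_u=0\ \text{ and }\ y_1(u)=y_2(u)\ \text{ if }u\notin V_1;
\qquad e_{u,v}=0\ \text{ if }v\notin V_1\cup\dots\cup V_\sigma .
\end{equation}
We therefore wait for a rare state only on the rare occasions when it has already been seen. The estimators are
\begin{equation}\label{eq:est}
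\hat g=c_1R\,\delta_u,\qquad
\hat H=c_1R\,\big[y_1(u)-y_2(u)+c_2\Sym(\delta_ue_{u,v}^\top)\big],
\end{equation}
with $u,v,c_1,c_2$ chosen as in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Last-visit estimator}\label{alg}
\begin{algorithmic}[1]
\State Draw $\tau_1$ from $\rho$.
\If{sampling by waiting}
\State Draw $u,v$ independently and uniformly from $\sS$, and set $c_1=c_2=S$.
\State If $u\notin V_1$, return $\hat g=0$ and $\hat H=0$.
\State Draw episodes from $\rho$ until one visits $u$. Its index is $\sigma$.
\State If $v\in V_1\cup\dots\cup V_\sigma$, draw further episodes from $\rho$ until one visits $v$. Otherwise set $e_{u,v}=0$.
\Else\Comment{sampling by restart}
\State Draw $u$ uniformly from $V_1$, and draw $\tau_2$ from $u$. Set $\sigma=2$ and $c_1=|V_1|$.
\State Draw $v$ uniformly from $V_1\cup V_2$, and draw $\tau_3$ from $v$. Set $c_2=|V_1\cup V_2|$.
\EndIf
\State Return $\hat g$ and $\hat H$ from \eqref{eq:est}.
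\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:last}
In both modes, $\EE\hat g=\nabla J(\theta)$ and $\EE\hat H=\nabla^2J(\theta)$, and
\[
\norm{\hat g}\le2\Gamma c_1G_1,\qquad
\norm{\hat H}\le\Gamma\,(8c_1c_2G_1^2+2c_1G_2).
\]
Waiting uses at most four episodes in expectation, in every MDP. Restart uses exactly three.
\end{theorem}
\begin{proof}See Appendix~\ref{app:last}.\end{proof}

The reason is that the last exits from the states form a random spanning tree. The likelihood of this tree contains one policy factor per state, however long the episodes are. The same fact gives a formula for the average cost that has no decay parameter.

\begin{corollary}[Average Cost]\label{cor:avg}
Suppose the state chain is irreducible, and let $\eta(\theta)$ be its stationary mean cost. Let $a_t(s)$ be the most recent action taken at $s$, up to and including time $t$. Put $Z_t=\sum_s\psi(s,a_t(s))$ and $Y_t=\sum_s\nabla^2\log\pi_\theta(a_t(s)|s)$. In stationarity,
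\[
\nabla\eta=\Cov(r_t,Z_t),\qquad
\nabla^2\eta=\Cov\big(r_t,\bar Z_t\bar Z_t^\top+Y_t\big),
\]
where $\norm{Z_t}\le SG_1$ and $\norm{Y_t}\le SG_2$ regardless of the mixing time.
\end{corollary}
\begin{proof}See Appendix~\ref{app:last}.\end{proof}

\subsection{Algorithm}\label{sec:alg}
We run VR-CR-PN \cite{sun} on the normalized objective $f=J/\Gamma$, using independent calls to Algorithm~\ref{alg}. Iteration $t=0,\dots,T-1$ has three steps.
\begin{enumerate}
\item If the epoch length $Q$ divides $t$, let $g_t$ be the average of $b_g$ copies of $\hat g(\theta_t)/\Gamma$. Otherwise, obtain $g_t$ by adding to $g_{t-1}$ the average of $\lceil B_g\norm{h_{t-1}}^2\rceil$ copies of $\hat H(\theta_t-\alpha h_{t-1})h_{t-1}/\Gamma$. Each copy has its own uniform $\alpha\in[0,1]$.
\item Let $H_t$ be the average of $b_H$ copies of $\hat H(\theta_t)/\Gamma$. Let $h_t$ minimize
\[
m_t(h)=g_t^\top h+\tfrac12h^\top H_th+\tfrac M6\norm h^3 .
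\]
\item Set $\theta_{t+1}=\theta_t+h_t$. Return it if $\norm{h_t}\le\frac12\sqrt{\epsilon/\kappa^3}$.
\end{enumerate}
The parameters are specified in the next section.

\section{Optimality and Convergence Results}
We first give lower bounds. The \emph{logistic policy} has $d=1$, $\sA=\{-1,1\}$ and $\pi_\theta(a|s)=e^{a\theta}/(2\cosh\theta)$. It satisfies Assumption~\ref{as:pi} with $G_1=2$ and $G_2=G_3=1$.

\begin{theorem}\label{thm:lower}
Let $S\ge3$.
\begin{enumerate}
\item[(a)] Take any policy class with finitely many actions, any $\theta$, and any pair $(s,a)$. Every uniform bound $B$ of an unbiased estimator based on a fixed batch of size $n$ satisfies
\[
B\ge\frac{\Gamma}{n}\sup_{t\in\mathbb N}\gamma^t\big(t^2\norm{\psi(s,a)}^2-tG_2\big).
\]
For the logistic policy at $\theta=0$, every such estimator, bounded or not, has variance at least $\gamma^5\Gamma^4/(27n^2)$ in some MDP.
\item[(b)] Take the logistic policy at $\theta=0$. An unbiased waiting estimator that uses at most $n$ trajectories in expectation has $B\ge\Gamma\gamma^tt(t-1)/n$ for every integer $1\le t\le S-2$.
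\item[(c)] Take the logistic policy, $\gamma\ge1/2$ and $m=\min\{\lfloor(S-1)/2\rfloor,\lfloor\sqrt\Gamma\rfloor\}$. Some MDP has $\sup_\theta|J''(\theta)|\ge\Gamma m^2/29$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Least Uniform Bound]\label{cor:least}
Consider uniform bounds that are valid for all $\theta$.
\begin{enumerate}
\item[(i)] Fix any policy class with $S\ge3$ and finitely many actions, and let $G_1$ be the supremum of its score norm. As $\gamma\to1$ with $n=o(\Gamma)$, the least bound for a fixed batch is $(4e^{-2}+o(1))G_1^2\Gamma^3/n$.
\item[(ii)] For the logistic policy with $S\ge4$ and $\gamma\ge1/2$, the least bound is
\[
\begin{cases}
\Theta(\Gamma^2+\Gamma^3/n)&\text{for a fixed batch, if $n\le\Gamma$ or $S^2\ge\Gamma$},\\
\Theta(\Gamma\min\{S,\Gamma\}^2)&\text{for waiting with at most four trajectories on average},\\
\Theta(\Gamma\min\{S^2,\Gamma\})&\text{with no limit on the number of trajectories}.
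\end{cases}
\]
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{app:lower}. The gap between the two sampling rules also holds for the variance. On three states, any four fixed trajectories give worst-case variance $\Omega(\Gamma^4)$, while Algorithm~\ref{alg} has variance $\mathcal O(\Gamma^2)$.

We turn to optimization. Under waiting, set $D=S$. Under restart, let $D$ be any known almost-sure bound on the number of distinct states in an episode. This can be far below $S$. For instance, rooms of $m$ states joined by one-way doors into a binary tree with $\ell$ levels give $D=m\ell$, while $S$ is exponential in $\ell$. Put
\[
G=\max\{G_1,G_2^{1/2},G_3^{1/3}\},\qquad\kappa=5DG .
\]

\begin{lemma}\label{lem:smooth}
For all $\theta$ and $\gamma$, we have $|f|\le1$, $\norm{\hat g}/\Gamma\le\kappa$, $\norm{\hat H}/\Gamma\le\kappa^2$ and $\norm{\nabla^3f}\le\kappa^3$.
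\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\begin{theorem}\label{thm:opt}
Let $0<\epsilon\le\kappa$, $P\in(0,1)$ and $x=\kappa/\epsilon$. Set
\begin{gather*}
M=30\kappa^3,\qquad T=\lceil8x^{3/2}\rceil,\qquad Q=\lceil\sqrt x\rceil,\qquad\iota=\log(4dT/P),\\
b_g=\lceil32\iota^2x^2\rceil,\qquad B_g=32\iota^2x^2\kappa^2Q,\qquad b_H=\lceil16\iota^2x\rceil .
\end{gather*}
With probability at least $1-P$, the method of Section~\ref{sec:alg} makes at most $N=\mathcal O(\iota^2x^3)$ calls to Algorithm~\ref{alg} and returns a point with
\[
\norm{\nabla f(\theta_{\rm out})}\le6\epsilon,\qquad
\lambda_{\min}\big(\nabla^2f(\theta_{\rm out})\big)\ge-9\sqrt{\kappa^3\epsilon}.
\]
\end{theorem}

\begin{corollary}[Total Sample Complexity]\label{cor:total}
If the method is stopped after $N$ calls, it keeps this guarantee and uses $\mathcal O(\iota^2G^3D^3\epsilon^{-3})$ episodes in expectation. The expected number of transitions is $\Gamma$ times the expected number of episodes.
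\end{corollary}
Both statements are proved in Appendix~\ref{app:opt}. The episode bound does not contain $\gamma$, even inside the logarithm. For the same gradient accuracy, the parameters of \cite[Theorem~2]{sun} call for $\tilde{\mathcal O}(\Gamma^3\epsilon^{-3})$ trajectories.

\section{A Worked Example}
We check Corollary~\ref{cor:avg} on a chain that mixes arbitrarily slowly. There are two states, $0$ and $1$, and the cost equals the state. At state $0$, the agent tries to leave with probability $q=1/(1+e^{-\theta})$, and an attempt succeeds with probability $\beta$. State $1$ has a single action, which leads back to $0$ with probability $\beta/2$. Thus $\eta=q/(q+1/2)$, and the mixing time has order $1/\beta$.

At state $1$, the last action taken at state $0$ must have been an attempt to leave, so $Z_t=1-q$. At state $0$, $Z_t$ is a fresh score and has mean zero. Hence
\[
\Cov(r_t,Z_t)=\eta(1-\eta)(1-q)=\eta'(\theta).
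\]
An accumulating trace would have to sum on the order of $1/\beta$ scores to capture this effect. Here $|Z_t|\le1$ for every $\beta$.

\section{Conclusions}
With a fixed batch, the uniform bound of an unbiased Hessian estimator must grow like $\Gamma^3/n$, and we have found its exact leading constant. A random batch of constant mean allows the horizon to be replaced by the number of states. Restarts reduce this further to the number of distinct states on a trajectory.

The last-visit estimator needs exactly observed states, and it helps when trajectories revisit them often. Under waiting, only the mean of its batch size is controlled. We do not claim that the factor $D^3$ in Corollary~\ref{cor:total} is optimal. The trade-offs between $n$, $S$ and $\Gamma$ not covered by Corollary~\ref{cor:least} remain open.

\appendices
\section{Useful Lemmas}
\subsection{Invariance of the Tree Measure}
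Let $\mathcal V$ be a finite set. For each $x\in\mathcal V$, let $\alpha_x$ be a probability law on \emph{arrows} leaving $x$. An arrow has a head in $\mathcal V$ and may carry a label. A \emph{tree with root $y$} is a choice of one arrow at every $x\ne y$ such that following the arrows from any vertex leads to $y$. Let $\nu$ be the finite measure on rooted trees that agrees with $\bigotimes_{x\ne y}\alpha_x$ on the trees with root $y$.

\begin{lemma}[\cite{anantharam}]\label{lem:tree}
The following move preserves $\nu$: draw an arrow at the root $y$ from $\alpha_y$, make its head the new root, and delete the arrow at the new root.
\end{lemma}
\begin{proof}
We include the proof to cover general labels. After the draw, every vertex has an arrow. There is exactly one cycle, and the marked vertex $y$ lies on it. The resulting measure is $\bigotimes_x\alpha_x$ times counting measure on the mark, restricted to such pairs. Advancing the mark along the cycle is a bijection that leaves the arrows unchanged, so it preserves this measure. The restriction says only that all paths lead to the mark, which does not involve the arrow at the mark. Integrating that arrow out returns $\nu$.
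\end{proof}

\subsection{Martingale Concentration}
\begin{lemma}\label{lem:freedman}
Let $(U_k)$ be a $d_1\times d_2$ matrix martingale with $U_0=0$. Suppose its differences have predictable norm bounds $\beta_k$ with $\sum_k\beta_k^2\le v$, where $v>0$ is a constant. For $\iota\ge1$,
\[
\Pr\big(\sup_k\norm{U_k}>2\iota\sqrt v\big)\le(d_1+d_2)e^{-\iota}.
\]
\end{lemma}
\begin{proof}
The differences have norm at most $\sqrt v$, and both predictable quadratic variations have norm at most $v$. The rectangular Freedman inequality \cite{tropp} bounds the probability of reaching level $a$ by $(d_1+d_2)\exp\big(-\frac{a^2/2}{v+a\sqrt v/3}\big)$. Take $a=2\iota\sqrt v$.
\end{proof}

\subsection{The Cubic Subproblem}
\begin{lemma}[\cite{nesterov}]\label{lem:cubic}
A global minimizer $h$ of $m_t$ satisfies
\[
g_t+H_th+\tfrac M2\norm hh=0,\qquad H_t\succeq-\tfrac M2\norm hI,\qquad m_t(h)\le-\tfrac M{12}\norm h^3 .
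\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Expanding the square gives $\xi_k=\norm{\nabla X_k}^2-\sum_{j\le k}\norm{\psi(s_j,a_j)}^2$. Also $\xi_k-\xi_{k-1}\le2kG_1^2$. Therefore
\begin{equation}\label{eq:xi}
\norm{A_k}\le\xi_k+(k+1)K,\qquad\max\{\xi_{k-1},\xi_k\}\le k(k+1)G_1^2 .
\end{equation}

\paragraph{The ratio is positive}
For $k\ge1$, the function $\gamma^k(1-\gamma)^2$ is largest at $\gamma=k/(k+2)$. Since $\log(1+2/k)>2/(k+1)$,
\[
k(k+1)\gamma^k(1-\gamma)^2\le4\,\frac{k+1}{k+2}\Big(1+\frac2k\Big)^{-(k+1)}<4e^{-2}.
\]
From $\sum_{j\ge0}\gamma^j(j+1)=\Gamma^2$ we get $b_{i,k}(x)\ge B_n-K\Gamma^2-\Gamma\gamma^kx/n$. By \eqref{eq:xi}, the numerator and denominator in \eqref{eq:update} are both positive, including at $k=0$.

\paragraph{Uniform bound}
We show by induction that $\norm C\le b_{i,k}(\xi_{k-1})$ before step $(i,k)$. This holds initially. After the step, \eqref{eq:xi} gives
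\[
\norm C\le b_{i,k}(\xi_k)+\frac{\gamma^k}n\big(\xi_k+(k+1)K\big)=b_{i,k+1}(\xi_k)\le B_n-\frac{n-i}nK\Gamma^2 .
\]
The last inequality uses $\xi_k+(j+1)K\ge0$ for $j\ge k$. The right side equals $b_{i+1,0}(0)$ if $i<n$, so the induction passes to the next trajectory. It equals $B_n$ if $i=n$.

\paragraph{Mean and second moment}
Step $(i,k)$ adds to $C$ the corresponding term of $\hat H_0$, together with
\[
E_{i,k}=-\frac{2\Gamma\gamma^k}{n}\,\langle\nabla X_{k-1},\psi(s_k,a_k)\rangle\,\frac{C}{b_{i,k}(\xi_{k-1})}.
\]
The last factor has norm at most one and is determined before $a_k$ is drawn. Scores have conditional mean zero, so the $E_{i,k}$ are martingale differences. All increments of $C$ have summable deterministic bounds, which justifies the case $H=\infty$. Hence $\EE\hat H_{\rm fix}=\EE\hat H_0=\nabla^2J_H$. Finally, $\EE\norm{\nabla X_{k-1}}^2\le kG_1^2$, so orthogonality gives
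\[
\EE\norm{(\hat H_{\rm fix}-\hat H_0)h}^2\le\frac{4\Gamma^2G_1^4}{n}\sum_{k\ge0}k\gamma^{2k}
=\frac{4\gamma^2}{(1+\gamma)^2}\,\frac{G_1^4\Gamma^4}{n}\le\frac{G_1^4\Gamma^4}{n}.
\]
\qed

\section{Proof of Theorem~\ref{thm:last} and Corollary~\ref{cor:avg}}\label{app:last}
The policies have positive densities, so the set of states reachable from $\rho$ does not depend on $\theta$. In this appendix and in Appendix~\ref{app:smooth}, trees and sums range over these states. The other states contribute zero.

\subsection{Episodes Generate Trees}
Add a vertex $\dagger$ that represents stopping. An arrow at $s$ is a pair $(a,s')$. Under $\alpha_s$, we draw $a\sim\pi_\theta(\cdot|s)$, and then take $s'=\dagger$ with probability $1-\gamma$ and $s'\sim p(\cdot|s,a)$ otherwise. Let $\mu_\theta$ be $\bigotimes_s\alpha_s$ conditioned on forming a tree with root $\dagger$. This event has probability at least $(1-\gamma)^S$.

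With respect to a measure that does not depend on $\theta$, the density of $\mu_\theta$ is proportional to $e^{\Lambda_\theta}$, where
\begin{equation}\label{eq:Lambda}
\Lambda_\theta(F)=\sum_s\log\pi_\theta(a_s|s)
\end{equation}
and $a_s$ is the action on the arrow of $F$ at $s$.

\begin{lemma}\label{lem:episodes}
Let $\tau_1,\tau_2,\dots$ be independent episodes whose starting laws are arbitrary but equal $\rho$ from some index on. Let $F_i$ assign to each state the last arrow used there by the first of $\tau_i,\tau_{i+1},\dots$ that visits it. Then $F_i\sim\mu_\theta$.
\end{lemma}
\begin{proof}
To \emph{overwrite} a tree by an episode is to replace the arrow at each visited state by the last arrow the episode uses there. We claim that overwriting by an independent episode from any state $x$ preserves $\mu_\theta$.

Apply Lemma~\ref{lem:tree} with the arrow at $\dagger$ pointing deterministically to $x$. The restriction of $\nu$ to trees with root $\dagger$ is a positive multiple of $\mu_\theta$. The restriction of a finite invariant measure to a set is invariant for the first-return chain on that set. Between two visits to $\dagger$, the root performs an episode from $x$, and the tree is overwritten by that episode. This proves the claim.

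Now take an independent tree with law $\mu_\theta$, and overwrite it by $\tau_j,\tau_{j-1},\dots,\tau_i$ in this order. The result has law $\mu_\theta$. It equals $F_i$ whenever these episodes visit every state, an event whose probability tends to one as $j\to\infty$.
\end{proof}

\subsection{Derivative Identities}
Let $\tau_1$ start at $s_0\sim\rho$. Lemma~\ref{lem:episodes} applies conditionally on $s_0$, so $(s_0,F_1)\sim\rho\otimes\mu_\theta$.

Follow the arrows of $F_1$ from $s_0$. Each arrow leads either to $\dagger$ or to a state whose last visit in $\tau_1$ is later. The path therefore ends with the final arrow of $\tau_1$. Thus $R$ is a function of $(s_0,F_1)$ that does not involve $\theta$, and $J=\EE R$.

Write $Z_i=\nabla\Lambda_\theta(F_i)=\sum_sz_i(s)$ and $Y_i=\nabla^2\Lambda_\theta(F_i)=\sum_sy_i(s)$. The log-density of $\mu_\theta$ at $F_1$ has gradient $\bar Z_1$, and its Hessian is $Y_1$ minus a constant matrix. Assumption~\ref{as:pi} permits differentiation under the integral. Since derivatives of a probability density integrate to zero,
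\begin{equation}\label{eq:cov}
\nabla J=\Cov(R,Z_1),\qquad\nabla^2J=\Cov\big(R,\bar Z_1\bar Z_1^\top+Y_1\big).
\end{equation}
The tree $F_2$ has law $\mu_\theta$ and is independent of $\tau_1$. Hence $\Cov(R,\phi(F_1))=\EE[R(\phi(F_1)-\phi(F_2))]$ for bounded $\phi$. Let $m_v=\EE z_1(v)$. Using $aa^\top-bb^\top=\Sym((a-b)(a+b)^\top)$, we obtain
\begin{align}
\nabla J&=\sum_u\EE[R\,\delta_u],\label{eq:g}\\
\nabla^2J&=\sum_u\EE\big[R\,(y_1(u)-y_2(u))\big]+\sum_{u,v}\Sym\EE\big[R\,\delta_u\,(z_1(v)+z_2(v)-2m_v)^\top\big].\label{eq:H}
\end{align}
The tree $F_1$ is $F_2$ overwritten by $\tau_1$. So the joint law of $(\tau_1,F_1,F_2)$ does not depend on where the later episodes start. We may therefore choose those starts separately for each summand.

\subsection{Unbiasedness and Norm Bounds}
Fix $u$ and $v$. For waiting, start all episodes from $\rho$. For restart, start $\tau_2$ at $u$, $\tau_3$ at $v$, and the others from $\rho$.

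In both cases, $R\,\delta_u$ is determined by $\tau_1,\dots,\tau_\sigma$, while $F_{\sigma+1}$ is independent of these episodes and has law $\mu_\theta$. For waiting, this holds because $\sigma$ is a stopping time of an i.i.d.\ sequence. For restart, it holds because $\sigma=2$. We may therefore replace $m_v$ by $z_{\sigma+1}(v)$ in \eqref{eq:H}, which turns the last factor into $e_{u,v}$.

Under waiting, drawing $u$ and $v$ uniformly and multiplying by $c_1=c_2=S$ reproduces the sums \eqref{eq:g} and \eqref{eq:H}. Under restart, $c_1$ and $c_2$ cancel the selection probabilities. This gives the same sums with the indicator of $u\in V_1$ inserted, and in the double sum also the indicator of $v\in V_1\cup V_2$. By \eqref{eq:cancel}, these indicators change nothing.

The norm bounds follow from $|R|\le\Gamma$, $\norm{\delta_u}\le2G_1$, $\norm{e_{u,v}}\le4G_1$ and $\norm{y_1(u)-y_2(u)}\le2G_2$.

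\subsection{Number of Episodes}
Fix $u$ and $v$, and let $p_s$ be the probability that an episode from $\rho$ visits $s$. We never wait for a state with $p_s=0$. We wait for $u$ with probability $p_u$, and the wait then has mean $1/p_u$. So at most two episodes are drawn in expectation before the wait for $v$.

By Wald's identity, the expected number of these episodes that visit $v$ is at most $2p_v$. The wait for $v$ therefore occurs with probability at most $2p_v$, and it has mean $1/p_v$. The total is at most four. \qed

\subsection{Proof of Corollary~\ref{cor:avg}}
Apply Lemma~\ref{lem:tree} on $\sS$ with no stopping vertex. Irreducibility gives $\nu\ne0$. Start the chain of trees at time $-j$ from $\nu$, normalized. Its root is a stationary copy of the state chain. Once every state has been visited, the tree consists of the most recent arrows at the states other than the root. Letting $j\to\infty$ shows that, in stationarity, $s_t$ and these arrows have a law proportional to $\nu$.

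Drawing $a_t$ adds the policy factor at the root. The joint density is then proportional to $\prod_s\pi_\theta(a_t(s)|s)$ with respect to a measure free of $\theta$, as in \eqref{eq:Lambda}. The cost $r_t$ is a function of these variables that does not involve $\theta$. The differentiation that gave \eqref{eq:cov} now gives the claim. \qed

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:least}}\label{app:lower}
Each construction has two absorbing states $s_+$ and $s_-$, with costs $+1$ and $-1$. All other states have cost zero, and unused states are unreachable.

\subsection{Fixed Batches}
Start at $s$ with probability $q$ and at $s_-$ otherwise. At $s$, action $b$ stays with probability $x_b\in(0,1)$. If it leaves, it goes to $s_+$ with probability $w_b$ and to $s_-$ otherwise.

A trajectory from $s$ has a \emph{type} $\omega=(\mathbf k,b)$. Here $\mathbf k$ counts how often each action stayed, and $b$ is the action that left. Put $t=|\mathbf k|+1$. The type has probability $c_\omega x^{\mathbf k}(1-x_b)$, where
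\[
c_\omega=\binom{|\mathbf k|}{\mathbf k}\,\pi_\theta(b|s)\prod_{b'}\pi_\theta(b'|s)^{k_{b'}}>0 .
\]
The matrix $A_{t-1}$ depends only on the type. Calling it $A_\omega$, we have $\nabla^2c_\omega=c_\omega A_\omega$, and so
\begin{equation}\label{eq:true}
\nabla^2J=q\,\Gamma\sum_\omega c_\omega x^{\mathbf k}(1-x_b)\,\gamma^t(2w_b-1)A_\omega .
\end{equation}

Let $\hat H$ be unbiased. Condition on the event that trajectory $i$ is the only one starting at $s$, has type $\omega$, and ends in $s_\pm$. The conditional law of the data does not depend on $(q,x,w)$, because all orderings of the staying actions are equally likely. Let $\Delta_{i,\omega}$ be the conditional mean of $\hat H$ for $s_+$ minus the conditional mean for $s_-$.

The mean of $\hat H$ is a polynomial in $q$, and its linear coefficient is affine in $w$. Comparing the coefficient of $qw_b$ with \eqref{eq:true} gives
\[
\sum_{\mathbf k}c_\omega x^{\mathbf k}\sum_{i=1}^n\Delta_{i,\omega}=\sum_{\mathbf k}c_\omega x^{\mathbf k}\,2\Gamma\gamma^tA_\omega,\qquad\omega=(\mathbf k,b).
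\]
Both power series converge absolutely on $(0,1)^{\sA}$, the left one because $\hat H$ is integrable. Their coefficients therefore agree:
\begin{equation}\label{eq:forced}
\sum_{i=1}^n\Delta_{i,\omega}=2\Gamma\gamma^tA_\omega\quad\text{for every }\omega .
\end{equation}
A uniform bound $B$ gives $\norm{\Delta_{i,\omega}}\le2B$. For the type in which all $t$ actions equal $a$, we have $\norm{A_\omega}\ge t^2\norm{\psi(s,a)}^2-tG_2$. This proves the first claim of (a).

For the variance, take the logistic policy at $\theta=0$, with $q=1/(2n)$, $x_b=\gamma$ and $w_b=1/2$. Trajectory $i$ is the only one starting at $s$ with probability $q(1-q)^{n-1}\ge1/(4n)$. Given this and the type, the destination is a fair coin, so the conditional variance of $\hat H$ is at least $\Delta_{i,\omega}^2/4$. By Cauchy--Schwarz and \eqref{eq:forced},
\[
\Var\hat H\ge\frac1{16n}\,\EE\sum_i\Delta_{i,\omega}^2\ge\frac{\Gamma^2}{4n^2}\,\EE\big[\gamma^{2t}A_\omega^2\big].
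\]
Here $t$ has probability $(1-\gamma)\gamma^{t-1}$. Given $t$, the variable $A_\omega$ is the square of a sum of $t$ fair signs, minus $t$. Its second moment is $2t(t-1)$. Hence
\[
\EE\big[\gamma^{2t}A_\omega^2\big]=\frac{4(1-\gamma)\gamma^5}{(1-\gamma^3)^3}\ge\frac{4\gamma^5\Gamma^2}{27},
\]
which completes (a).

\subsection{Waiting}
Use states $1,\dots,t$ and start at $1$. Action $-1$ leads to $s_-$, and action $+1$ advances by one state. From state $t$, action $+1$ leads to $s_+$ in one MDP and to $s_-$ in another. The two objectives differ by $2\Gamma\gamma^t\pi_\theta(+1)^t$. At $\theta=0$, their second derivatives differ by $2\Gamma\gamma^t2^{-t}t(t-1)$.

Couple the two runs of the estimator. They agree unless some sampled trajectory begins with $t$ actions equal to $+1$. The decision to draw a trajectory is made before it is seen, so this event has probability at most $n2^{-t}$. The two means therefore differ by at most $2Bn2^{-t}$, which proves (b).

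\subsection{The True Hessian}
Let the action move a walk on $\{-m,\dots,m\}$, started at $0$, with $s_\pm=\pm m$. Let $\zeta$ be the absorption time. At $\theta=0$, the scores before absorption sum to the final position. Hence $J(0)=0$ and $J'(0)=\Gamma m\,\EE\gamma^\zeta$.

Choose $\lambda>0$ with $\cosh\lambda=1/\gamma$. The process $\gamma^k\cosh(\lambda s_k)$, stopped at $\zeta$, is a bounded martingale. So $\EE\gamma^\zeta=1/\cosh(m\lambda)$. Since $\lambda^2/2\le(1-\gamma)/\gamma\le2/\Gamma$, we have $m\lambda\le2$.

Let $L=\sup_\theta|J''|$. Evaluating $\Gamma\ge J(\theta)\ge J'(0)\theta-L\theta^2/2$ at $\theta=J'(0)/L$ gives
\[
L\ge\frac{J'(0)^2}{2\Gamma}\ge\frac{\Gamma m^2}{2\cosh^22}\ge\frac{\Gamma m^2}{29}.
\]
This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:least}}
For (i), combine Theorem~\ref{thm:fixed} with (a) at $t=\lceil2\Gamma\rceil$, and take the supremum over $(\theta,s,a)$.

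For (ii), note that $\gamma^t\ge1/4$ when $t\le\Gamma$. Also, a uniform bound is at least the norm of the mean, so (c) applies to every unbiased estimator.
\begin{itemize}
\item The first line follows from Theorem~\ref{thm:fixed}, from (a) at $\theta=0$ with $t=\lfloor\Gamma\rfloor$, and from (c).
\item The second follows from Theorem~\ref{thm:last}, from Theorem~\ref{thm:fixed} with $n=1$, and from (b) with $t=\min\{S-2,\lfloor\Gamma\rfloor\}$.
\item The third follows from Theorem~\ref{thm:last}, from Theorem~\ref{thm:fixed} with $n=\lceil\Gamma\rceil$, and from (c).
\end{itemize}
Part (c) on $D$ states also gives the optimality claim in the last row of Table~\ref{tab}. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Clearly $|f|\le1$. The bounds on $\hat g$ and $\hat H$ follow from Theorem~\ref{thm:last}, because $c_1\le D$ and $c_2\le2D$. The bound $D$ also holds for an episode from any reachable state, since such an episode occurs as the final part of an episode from $\rho$. It remains to bound the third derivative.

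Call a real function of a tree \emph{additive with constant $c$} if it is a sum over states of terms bounded by $c$, each depending only on the arrow at that state. Let $U$ and $U'$ be additive with constants $c$ and $c'$. Write $U_i=U(F_i)$ and $\Delta=U_1-U_2$, and similarly for $U'$. Given $\tau_1$, the variable $\Delta$ is a sum of at most $D$ terms. Each is a constant minus a function of one arrow of $F_2$, and both parts are bounded by $c$.

\paragraph{First order}
Let $|\phi|\le1$ be a function of the first $k$ episodes. The tree $F_{k+1}$ is independent of $\phi$ and differs from $F_1$ in at most $kD$ arrows. Therefore
\begin{equation}\label{eq:c1}
|\Cov(\phi,U_1)|=|\EE[\phi\,(U_1-U_{k+1})]|\le2kDc .
\end{equation}
This covers any function of the arrows of a $\mu_\theta$-tree at $k$ prescribed states. Indeed, by Lemma~\ref{lem:episodes} we may start the first $k$ episodes at those states.

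\paragraph{Second order}
Let $k=1$. Conditioning on $\tau_1$ and applying \eqref{eq:c1} to each term of $\Delta$ gives $|\EE[\Delta\bar U_2'\mid\tau_1]|\le2D^2cc'$. The same holds with $U$ and $U'$ exchanged. Hence
\begin{equation}\label{eq:c2}
|\Cov(\phi,\bar U_1\bar U_1')|=\big|\EE\big[\phi\,(\Delta\Delta'+\Delta\bar U_2'+\Delta'\bar U_2)\big]\big|\le8D^2cc' .
\end{equation}
As before, this covers functions of one prescribed arrow.

\paragraph{Third order}
Again let $k=1$, and put $v=\Var U$. Then
\[
\Cov(\phi,\bar U_1^3-3v\bar U_1)=\EE\big[\phi\,\big(\Delta^3+3\Delta^2\bar U_2+3\Delta(\bar U_2^2-v)\big)\big].
\]
We bound the three terms given $\tau_1$. First, $|\Delta|^3\le8D^3c^3$. Second, $\Delta^2$ is a sum of at most $D^2$ functions of two arrows, each bounded by $4c^2$. So \eqref{eq:c1} gives $|\EE[\Delta^2\bar U_2\mid\tau_1]|\le16D^3c^3$. Third, \eqref{eq:c2} gives $|\EE[\Delta(\bar U_2^2-v)\mid\tau_1]|\le8D^3c^3$. Altogether,
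\begin{equation}\label{eq:c3}
|\Cov(\phi,\bar U_1^3-3v\bar U_1)|\le80D^3c^3 .
\end{equation}

\paragraph{Conclusion}
Fix a unit direction, and let $Z$, $Y$ and $W$ be the first three derivatives of $\Lambda_\theta(F_1)$ along it. They are additive with constants $G_1$, $G_2$ and $G_3$. The corresponding derivatives of the log-density $\ell$ of $\mu_\theta$ are $\ell'=\bar Z$, $\ell''=\bar Y-\Var Z$, and $\ell'''=W$ minus a constant. Since $\ell'''+3\ell'\ell''+(\ell')^3$ has mean zero,
\[
f'''=\Cov\big(R/\Gamma,\ \bar Z^3-3\Var(Z)\bar Z+3\bar Z\bar Y+W\big).
\]
By \eqref{eq:c1}--\eqref{eq:c3},
\[
|f'''|\le80D^3G_1^3+24D^2G_1G_2+2DG_3\le106(DG)^3\le\kappa^3 .
\]
A symmetric trilinear form on a Euclidean space attains its norm on the diagonal, so $\norm{\nabla^3f}\le\kappa^3$. \qed

\section{Proof of Theorem~\ref{thm:opt} and Corollary~\ref{cor:total}}\label{app:opt}
The argument follows the plan of \cite{sun}, with the constants of Lemma~\ref{lem:smooth}.

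\paragraph{Estimation errors}
Each correction sample has conditional mean $\nabla f(\theta_t)-\nabla f(\theta_{t-1})$. So $g_t-\nabla f(\theta_t)$ is a martingale sum over the individual calls of the current epoch. Its differences are bounded by $2\kappa/b_g$ in the first batch, and by $2\kappa^2\norm h/\lceil B_g\norm h^2\rceil$ after a step $h$. The squares of these bounds sum to at most
\[
\frac{4\kappa^2}{b_g}+\frac{4\kappa^4Q}{B_g}\le\frac{\epsilon^2}{4\iota^2}.
\]
For $H_t-\nabla^2f(\theta_t)$, the corresponding sum is $4\kappa^4/b_H\le\kappa^3\epsilon/(4\iota^2)$. Apply Lemma~\ref{lem:freedman} to these at most $2T$ estimates. With probability at least $1-P$, every iteration satisfies
\[
\norm{g_t-\nabla f(\theta_t)}\le\epsilon,\qquad\norm{H_t-\nabla^2f(\theta_t)}\le\sqrt{\kappa^3\epsilon}.
\]
We work on this event.

\paragraph{Large steps}
If iteration $t$ does not return, then $\epsilon<4\kappa^3\norm{h_t}^2$. Taylor's theorem and Lemma~\ref{lem:cubic} give
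\[
f(\theta_t)-f(\theta_{t+1})\ge\Big(\frac M4-\frac{\kappa^3}6\Big)\norm{h_t}^3-\epsilon\norm{h_t}-\frac{\sqrt{\kappa^3\epsilon}}2\norm{h_t}^2\ge2\kappa^3\norm{h_t}^3 .
\]
Since $|f|\le1$, these steps satisfy $\sum_t(\kappa\norm{h_t})^3\le1$. Each has $\kappa\norm{h_t}>1/(2\sqrt x)$, so there are fewer than $8x^{3/2}\le T$ of them. The method therefore returns.

\paragraph{The final step}
Here $\norm{h_t}\le\frac12\sqrt{\epsilon/\kappa^3}$, and Lemma~\ref{lem:cubic} gives
\begin{align*}
\norm{\nabla f(\theta_{t+1})}&\le\tfrac12(M+\kappa^3)\norm{h_t}^2+\epsilon+\sqrt{\kappa^3\epsilon}\,\norm{h_t}\le6\epsilon,\\
\lambda_{\min}\big(\nabla^2f(\theta_{t+1})\big)&\ge-\big(\tfrac M2+\kappa^3\big)\norm{h_t}-\sqrt{\kappa^3\epsilon}\ge-9\sqrt{\kappa^3\epsilon}.
\end{align*}

\paragraph{Number of samples}
H\"older's inequality gives $\sum_t(\kappa\norm{h_t})^2\le T^{1/3}$ over the large steps. The number of calls is therefore at most
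\[
N=\lceil T/Q\rceil b_g+T(b_H+1)+32\iota^2x^2QT^{1/3}=\mathcal O(\iota^2x^3).
\]
This proves Theorem~\ref{thm:opt}. A cap of $N$ calls changes nothing on the event above. Given the past, each call uses at most four episodes in expectation, and each episode has expected length $\Gamma$. Summing these conditional expectations proves Corollary~\ref{cor:total}. \qed

\end{document}
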